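# Short Proofs for Heuristic and Exact Approaches to Busy Time Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the busy time minimization problem (BTMP), jobs with fixed time windows are packed onto identical servers so that the servers run for as little time as possible. Martinovic and Strasdat proved that their best-cost heuristic has an unbounded worst-case ratio, using $g^2$ staggered jobs, where $g$ is the parallelism parameter. We give a proof of a few lines with $2g-1$ jobs of two types, all starting together. It streamlines a known construction for Any Fit algorithms. The instance is as small as possible: its ratio approaches $g$, while no instance with fewer jobs has a ratio above $g-1$. More generally, for $g\ge2$ the worst-case ratio on at most $n$ jobs is exactly $\min\{g,\lceil n/2\rceil\}$, and $\min\{g,\lceil n/g\rceil\}$ for unit sizes. We also give short, complete proofs of two LP comparisons by the same authors: the arcflow bound dominates the assignment bound, and for unit sizes and capacity two it equals the bound of the reduced savings model.

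*Keywords:* Busy Time Minimization, Temporal Bin Packing, Any Fit, Worst-Case Analysis, Flow Formulation

## 1. Introduction

The input of the *busy time minimization problem (BTMP)* consists of

- *items (jobs)* $i\in I:=\{1,\dots,n\}$, each with a size $c_i$ and a time window $[s_i,e_i)$, and
- an unlimited supply of *bins (servers)*, each able to run at most $g$ items of total size at most $C$ at a time.

Every item must be given to one bin, and a bin is paid for whenever one of its items is active. The total payment is to be minimized.

Martinovic and Strasdat [6] study heuristic and exact methods for this problem. Their first main contribution is the best-cost heuristic BCH-T. It does very well in their experiments, yet its worst-case performance ratio is unbounded [6, Theorem 11]. We take this to be the main theorem of [6]. Their second contribution is a combinatorial arcflow (CAF) model, whose LP bound they compare with those of two other models [6, Theorems 18 and 20].

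In Sect. 3 we prove the main theorem with an instance in which two items suffice to fill a bin. The underlying mechanism is that short items drive long items into different bins. It goes back at least to Li, Tang and Cai [4], whose example is the simplest earlier argument we know. Compared with [6], our proof needs no staggered windows, no optimal schedule and no summation. Compared with [4], which is already short, the gain is more modest: the instance is fixed in advance, and its size is linear rather than quadratic in the ratio. We show separately that this size cannot be lowered by even one item. We also show that the unit-size and tie-independent forms of the theorem follow from the same argument.

Sect. 4 is independent of Sect. 3. It gives complete proofs of the two LP comparisons, which are argued briefly and informally in [6]. None of our proofs relies on a result from the literature.

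## 2. Preliminaries

We mostly use the notation of [6], and assume $0<c_i\le C$ and $s_i<e_i$. Let $I_t:=\{i\in I: t\in[s_i,e_i)\}$. For $J\subseteq I$, put

$$U(J):=\bigcup_{i\in J}[s_i,e_i),\qquad \operatorname{span}(J):=|U(J)|,\qquad \operatorname{len}(J):=\sum_{i\in J}(e_i-s_i),$$

where $|\cdot|$ denotes total length when applied to a union of intervals.

**Definition 1.** A *pattern* is a possibly empty set of at most $g$ items of total size at most $C$. A *schedule* is a partition of $I$ into bins $B$ such that $B\cap I_t$ is a pattern for all $t$. Its *cost* is $\sum_B\operatorname{span}(B)$. The least cost for an instance $E$ is $OPT(E)$.

**Definition 2.** An instance is a *clique instance* if $I_t=I$ for some $t$. It is *unit-size* if $C=g$ and $c_i=1$ for all $i$.

## 3. Heuristic Approaches

### 3.1. An Overview of Worst-Case Instances from the Literature

The heuristic in question is Algorithm 3 of [6].

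**Algorithm 1** BCH-T

```
Input: items sorted by non-decreasing starting time, ties broken by index.
1: for each item i in this order do
2:     If some bin already in use can take i, choose one whose cost
       increases least (the lowest-indexed one in case of a tie).
3:     Otherwise, put i into a new bin.
4: end for
Output: a schedule of cost BCH-T(E).
```

**Definition 3.** A heuristic that places the items irrevocably, one by one, is an *Any Fit* heuristic if it uses a new bin only when no previously used bin can take the current item.

Clearly, BCH-T is an Any Fit heuristic. Three kinds of earlier constructions are relevant.

- The proof in [6] uses $g$ staggered blocks of $g$ unit-size items. It describes an optimal schedule server by server, sums its cost, and arrives at the ratio $g\alpha/(\alpha+(g-1)(g+3))$ for a parameter $\alpha\ge g^2$.
- Li, Tang and Cai [4] show that no Any Fit algorithm has a ratio below $\mu$, the quotient of the longest and shortest duration. They release $g^2$ equal items that fill $g$ bins, and then let all but one item of each bin depart early. The bound was raised to $\mu+1$ in [5], and extended to vector packing in [9] by a construction with two batches of items. As noted in [3], it persists when ending times are known to the algorithm.
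- Large short items alternating with small long ones are used against Next Fit in [10]. They echo the classical bad list for Next Fit in ordinary bin packing.

Our instance combines the mechanism of [4] with this alternation, choosing the sizes so that each pair fills a bin exactly.

### 3.2. A Short Proof for the Best-Cost Heuristic

**Theorem 1** (cf. Theorem 11 in [6])**.** *The worst-case performance ratio of BCH-T is unbounded. More precisely, for all integers $g\ge2$ and $\alpha\ge1$, there is a clique instance $E$ with parallelism $g$ and $2g-1$ items such that*

$$BCH\text{-}T(E)=g\alpha\qquad\text{and}\qquad OPT(E)\le\alpha+g-1.$$

*Proof.* Let $C=g$, and let all $2g-1$ items start at time $0$. Odd-numbered items have size $1$ and duration $\alpha$. Even-numbered items have size $g-1$ and duration $1$.

Item 2 fits with item 1, so BCH-T puts it there, and the bin is full at time $0$. Hence item 3 opens a new bin, which item 4 fills, and so on. The $g$ odd items end up in $g$ different bins, at total cost $g\alpha$.

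However, the odd items fit into a single bin. Giving each even item its own bin then yields a schedule of cost $\alpha+g-1$. For $\alpha=g$, the ratio exceeds $g/2$. $\square$

**Remark 2.** The bound $g\alpha/(\alpha+g-1)$ is larger than the ratio in [6] for the same $g$ and $\alpha$, and tends to $g$ as $\alpha\to\infty$. For a unit-size instance with the same two costs, cut each even item into $g-1$ consecutive items of size one. This essentially recovers the example of [4].

### 3.3. Minimality of the Instance

The proof of the main theorem is complete. We now show that no smaller instance could replace ours, and that tie-breaking plays no role (cf. [6, Remark 12]).

**Theorem 3.** *Let $n\ge1$ and $g\ge2$. Let $A$ be an Any Fit heuristic that treats the items by non-decreasing starting time, with arbitrary tie-breaking. Over the instances with parallelism $g$ and at most $n$ items,*

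$$\sup_E\frac{A(E)}{OPT(E)}=\begin{cases}\min\{g,\lceil n/2\rceil\}&\text{for arbitrary sizes and capacity},\\ \min\{g,\lceil n/g\rceil\}&\text{for unit-size instances}.\end{cases}$$

*Both values are approached by clique instances with pairwise distinct starting times.*

*Proof.* We begin with the upper bounds. Two standard estimates (see [2]) are immediate. First, $A(E)\le\operatorname{len}(I)\le g\cdot OPT(E)$, since a bin runs at most $g$ items at a time. Second, any one bin costs at most $\operatorname{span}(I)\le OPT(E)$.

Call an item *single* if it is alone in its bin when $A$ terminates. Of two single items, the later one did not fit into a bin holding only the earlier one. So no schedule puts two single items together, and the bins of all single items cost at most $OPT(E)$ *in total*. If there is a single item, there are at most $\lfloor (n-1)/2\rfloor$ bins with two or more items. If there is none, there are at most $n/2$ bins. Either way, $A(E)\le\lceil n/2\rceil\cdot OPT(E)$.

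In the unit-size case, all earlier bins hold at least $g$ items when the last bin is opened. Hence there are at most $\lceil n/g\rceil$ bins, and $A(E)\le\lceil n/g\rceil\cdot OPT(E)$.

For the lower bounds, let $k$ be the claimed value and $C=g$. As before, list $k$ long items of size one. Between consecutive long items, insert one short item of size $g-1$ or, in the unit-size case, $g-1$ short items of size one. The list has $2k-1\le n$ or $(k-1)g+1\le n$ items, respectively. Let its $i$-th item start at time $i$, with duration $\alpha\ge n$ if it is long and $n$ if it is short.

All items are active at time $n$. Thus $A$ fills one bin after another as in Theorem 1, and $A(E)\ge k\alpha$. Putting the $k\le g$ long items together and every short item alone costs at most $(\alpha+n)+(n-1)n=\alpha+n^2$. Now let $\alpha\to\infty$. $\square$

**Corollary 4.** *Let $r\ge1$ be an integer. The least number of items in an instance with $BCH\text{-}T(E)>r\cdot OPT(E)$ is $2r+1$. It is attained by the instance of Theorem 1 with $g=r+1$ and $\alpha>r^2$. Among unit-size instances, the least number is $r^2+r+1$.*

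*Proof.* For $g=1$, all schedules have the same cost, so let $g\ge2$. The first value in Theorem 3 exceeds $r$ exactly if $g\ge r+1$ and $n\ge2r+1$. The second does so exactly if $g\ge r+1$ and $n\ge rg+1$. Finally, $(r+1)\alpha>r(\alpha+r)$ is equivalent to $\alpha>r^2$. $\square$

In particular, the quadratic size of the instances in [4, 6] is unavoidable for unit sizes.

## 4. Exact Approaches

Both LP comparisons follow from counting the fractional number of busy servers at each moment.

### 4.1. The CAF Model

We use the network of [7] with the costs of [6]. Let $\mathcal C_1,\dots,\mathcal C_m$ be the inclusion-wise maximal sets among the $I_t$, called *cliques*. Write $\mathcal C_l=I_{\tau_l}$ with $\tau_1<\dots<\tau_m$, and put $\mathcal C_0=\mathcal C_{m+1}=\emptyset$. Define

$$s(l):=\min\{s_i:i\in\mathcal C_l\setminus\mathcal C_{l-1}\},\qquad R_l:=[s(l),s(l+1))\qquad(1\le l\le m),$$

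where $s(m+1):=\max_{i\in I}e_i$ is the end of the horizon, as in [6, Example 4]. An item that is new in $\mathcal C_{l+1}$ starts after $\tau_l$, so $s(l)\le\tau_l<s(l+1)$.

The cliques containing an item $i$ are consecutive, say $\mathcal C_a,\dots,\mathcal C_b$, and

$$[s_i,e_i)\subseteq[s(a),s(b+1)).\tag{1}$$

Only the right endpoint for $b<m$ needs a reason. The item defining $s(b+1)$ starts after $\tau_b\ge s_i$ and shares no clique with $i$, so it cannot start before $e_i$. By (1), the disjoint intervals $R_l$ cover all time windows, and $I_t\subseteq\mathcal C_l$ for $t\in R_l$. All integrals below are taken over $[s(1),s(m+1))$.

For $1\le l\le m$ and each pattern $J\subseteq\mathcal C_l$, the network has an arc $(l,J)$ from node $(l-1,J\cap\mathcal C_{l-1})$ to node $(l,J\cap\mathcal C_{l+1})$. Its *clique-based* and *runtime-based* costs are

$$\operatorname{cost}_{cb}(l,J)=|U(J)\cap R_l|,\qquad \operatorname{cost}_{rb}(l,J)=|U(J)\setminus U(J\cap\mathcal C_{l-1})|.$$

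The LP bound $z^{CAF}_{LP}$ is the least cost of a flow $\xi\ge0$ that is conserved at all nodes other than $(0,\emptyset)$ and $(m,\emptyset)$ and satisfies

$$\sum_{J\ni i}\xi_{l,J}=1\qquad(1\le l\le m,\ i\in\mathcal C_l\setminus\mathcal C_{l-1}).\tag{2}$$

**Lemma 5.** *Every feasible flow $\xi$ has the following properties.*

*(a) For nonempty $P\subseteq I$, the sum $\sum_{J\supseteq P}\xi_{l,J}$ is the same for all $l$ with $P\subseteq\mathcal C_l$. It equals $1$ if $|P|=1$.*

*(b) Under either cost, the objective value is $\int N(t)\,dt$, where*

$$N(t):=\sum_{J:\,J\cap I_t\ne\emptyset}\xi_{l,J}\qquad(t\in R_l).$$

*Proof.* (a) The cliques containing $P$ are consecutive. If $P\subseteq\mathcal C_l\cap\mathcal C_{l+1}$, adding the conservation equations of all nodes $(l,S)$ with $S\supseteq P$ shows that the sums for $l$ and $l+1$ agree. The value $1$ comes from (2).

(b) For $\operatorname{cost}_{cb}$, this holds by definition. Give each node the potential $\varphi(l,S):=|U(S)\cap[s(l+1),\infty)|$, and consider an arc $(l,J)$. By (1), the items of $J\setminus\mathcal C_{l+1}$ end by time $s(l+1)$, and those of $J\setminus\mathcal C_{l-1}$ start no earlier than $s(l)$. Therefore

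$$\operatorname{cost}_{cb}(l,J)+\varphi(\text{head})=|U(J)\cap[s(l),\infty)|=\operatorname{cost}_{rb}(l,J)+\varphi(\text{tail}).$$

Multiply by $\xi_{l,J}$ and sum over all arcs. The potentials cancel by flow conservation, since $\varphi(0,\emptyset)=\varphi(m,\emptyset)=0$. $\square$

### 4.2. Comparison with the Assignment Model

Let $t_1<t_2<\dots$ be the distinct starting and ending times, and let $K$ be a set of servers large enough to hold a schedule. Put $w_i=1/g$ for the cardinality version of the assignment model [6, 8], or $w_i=c_i/C$ for its capacity version. In both cases, every pattern has weight $w(J):=\sum_{i\in J}w_i\le1$. The LP bound $z^{ass}_{LP}$ is the minimum of $\sum_{k,\theta}(t_{\theta+1}-t_\theta)\,y_{\theta,k}$ subject to

$$\sum_{k\in K}x_{ik}=1,\qquad\sum_{i\in I_{t_\theta}}w_ix_{ik}\le y_{\theta,k},\qquad x_{ik},\,y_{\theta,k}\in[0,1]$$

for all items $i$, servers $k$ and intervals $[t_\theta,t_{\theta+1})$. The standard load bound separates the two models.

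**Theorem 6** (cf. Theorem 18 in [6])**.** *For every instance, either version of the assignment model, and either arc cost,*

$$z^{ass}_{LP}\le\int w(I_t)\,dt\le z^{CAF}_{LP}.$$

*Proof.* Let $x$ describe any schedule, and set $y_{\theta,k}:=\sum_{i\in I_{t_\theta}}w_ix_{ik}$. This point is feasible and has value $\int w(I_t)\,dt$. On the other hand, for any feasible flow and $t\in R_l$, Lemma 5(a) gives

$$w(I_t)=\sum_Jw(J\cap I_t)\,\xi_{l,J}\le N(t).$$

Integrate and apply Lemma 5(b). $\square$

**Remark 7.** The dominance persists if the clique cuts of [6] are added to both models. They read $\sum_ky_{\theta(l),k}\ge b_l$ and $\sum_{J\ne\emptyset}\xi_{l,J}\ge b_l$. Here $I_t=\mathcal C_l$ on $[t_{\theta(l)},t_{\theta(l)+1})$, and $b_l$ is a lower bound on the number of patterns needed to cover $\mathcal C_l$.

By maximality of $\mathcal C_l$, this interval lies in $R_l$, so $N(t)\ge\max\{w(\mathcal C_l),b_l\}$ on it. The schedule has at least $b_l$ busy servers there, and their $y$-values can be raised until they sum to this maximum. Numbering the servers in the order of their smallest items also meets the symmetry reduction of [6], namely $x_{ik}=0$ for $i<k$.

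### 4.3. The Savings Model: A Special Case

Consider a unit-size instance with $g=C=2$. The reduced savings model of [6], based on [8], has one variable $\varrho_{ij}=\varrho_{ji}$ for each unordered pair of distinct items with overlap $o_{ij}:=|[s_i,e_i)\cap[s_j,e_j)|>0$. Its LP bound $z^{sav}_{LP}$ is the minimum of $\operatorname{len}(I)-\sum_{\{i,j\}}o_{ij}\varrho_{ij}$ subject to $\varrho\ge0$ and

$$\sum_{j\in\mathcal C_l\setminus\{i\}}\varrho_{ij}\le1\qquad(1\le l\le m,\ i\in\mathcal C_l).\tag{3}$$

Muir, Marshall and Toriello [8] place this bound in a hierarchy of relaxations and show that it equals the configuration LP bound. See also [1, Lemma 4.3] for a short proof of one direction of that equality. The argument below makes the informal reduction of [6, Sect. 4.3.1] precise: the flows on singleton arcs are the slack variables of (3).

**Theorem 8** (cf. Theorem 20 in [6])**.** *For unit-size instances with $g=C=2$, the reduced savings model satisfies $z^{ass}_{LP}\le z^{sav}_{LP}=z^{CAF}_{LP}$.*

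*Proof.* Relate the variables of the two models by

$$\xi_{l,\{i,j\}}=\varrho_{ij},\qquad\xi_{l,\{i\}}=1-\sum_{j\in\mathcal C_l\setminus\{i\}}\varrho_{ij}.\tag{4}$$

By Lemma 5(a), every feasible flow has this form for some $\varrho\ge0$. Then (3) follows from $\xi_{l,\{i\}}\ge0$.

Conversely, a feasible $\varrho$ defines through (4) nonnegative flows on the nonempty arcs, and these satisfy (2). They total at most $|\mathcal C_l|\le n$ in layer $l$, so we can choose $\xi_{l,\emptyset}\ge0$ to make each layer carry exactly $n$. It remains to check conservation for $1\le l<m$.

- At $(l,\{i,j\})$, inflow and outflow both equal $\varrho_{ij}$.
- At $(l,\{i\})$, both equal $1-\sum_{j\in(\mathcal C_l\cap\mathcal C_{l+1})\setminus\{i\}}\varrho_{ij}$.
- At the remaining node $(l,\emptyset)$, they agree because layers $l$ and $l+1$ carry the same total.

Finally, the sum $\sum_J|J\cap I_t|\,\xi_{l,J}=|I_t|$ counts the pairs inside $I_t$ twice and all other patterns meeting $I_t$ once. Hence

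$$N(t)=|I_t|-\sum_{\{i,j\}\subseteq I_t}\varrho_{ij}.$$

By integration and Lemma 5(b), corresponding points have the same objective value. Thus $z^{sav}_{LP}=z^{CAF}_{LP}$, and Theorem 6 supplies the inequality. $\square$

**Remark 9.** Under (4), the cut $\sum_{J\ne\emptyset}\xi_{l,J}\ge\lceil|\mathcal C_l|/2\rceil$ becomes $\sum_{\{i,j\}\subseteq\mathcal C_l}\varrho_{ij}\le\lfloor|\mathcal C_l|/2\rfloor$. So the equality also holds when these cuts are added to both models.

The basic savings model of [6] uses ordered pairs, and must be read with $\varrho_{ij}=\varrho_{ji}$ for the equality to hold. For the windows $[0,4)$, $[0,3)$, $[1,4)$, its LP bound is $6$ with this condition and $11/2$ without it.

## 5. Conclusions

An alternating list of $2g-1$ items shows that the best-cost heuristic has an unbounded worst-case ratio, and no shorter list has a ratio above $g-1$. The argument never uses the best-cost rule itself. By Theorem 3, all Any Fit heuristics that follow the starting times share the same worst case in terms of $n$ and $g$. A heuristic that places items irrevocably in this order can therefore have a better guarantee of this kind only if it sometimes opens a bin without being forced to. For the exact models, writing the arcflow objective as an integral over time reduces the two LP comparisons to one pointwise inequality and one pointwise identity.
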